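# Case-Based Representability and Learnability of Languages with Stable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globig and Lange proved that every indexed family of recursive languages is case-based representable, and case-based learnable from informant, with a fixed similarity measure. Their measures are asymmetric, and their learners search for special cases that encode the target. We show that both features can be dispensed with. For every indexed family, the strings can be placed computably on the rational line so that simply collecting all cases identifies every language of the family.

We then determine how small case bases can be when the measure has to admit this learner. For the context-free languages three cases suffice, even with a metric, and two cases do not suffice with any computable measure. For families containing all finite and co-finite languages, two cases suffice if and only if finiteness of Boolean combinations is decidable in the limit. We also show that the two-case theorem of Globig and Lange fails for symmetric measures.

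## 1 Introduction

A case-based classifier consists of stored examples and a similarity measure, and it labels a new object like the most similar stored one. Jantke [10] studied the learning of such classifiers within inductive inference, and Jantke and Lange [11] applied the approach to pattern languages. Sakakibara, Jantke and Lange [13] investigated learners that also tune parameters of the measure.

Globig and Lange [6] kept the measure fixed. They showed that every indexed family has a measure under which each of its languages is represented by at most two cases (their Theorems 6 and 8). Their main learning result is that suitable selection strategies then learn the family from informant (Theorems 18 and 19). The work was continued in [5]; all our comparisons are with the text of [6].

In these results the measure is asymmetric, a stored string acts as the name of a language, and storing one more correct example can destroy a correct hypothesis. For the strategy that stores everything, [6] proves learnability from informant of the finite and co-finite languages (Theorem 22) and leaves its power undetermined.

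We ask that the measure come from a metric, and that it be *stable*: every language has a finite case base that remains correct whatever correct cases are added. Stability is exactly what the collecting strategy needs. In Section 3 we obtain both properties for every indexed family, using ordinary distance on the line. We then bound the number of cases needed per language:

| Family | Some stable metric achieves | Every stable measure needs, in the worst case |
|---|---|---|
| regular languages | 2 | 2 |
| context-free languages, at least two letters | 3 | 3 |

Theorem 8 explains the difference between the two rows by a characterization. Section 4 derives **CA-CBL.INF = IF**. It also shows that selection, if wanted, can be done by one simple rule that knows the family only through the measure.

The closest related result we know is that of Kontorovich and Nadler [12], whose universal kernel makes all concepts of a countable class linearly separable in a Hilbert space. Their classifiers use learned weights, whereas ours consist of labeled examples only. Work on nearest neighbor consistency, such as [4], takes the metric as given and studies error rates rather than exact identification. It is a standard observation that one prototype per well-separated cluster suffices (cf. [7]). We use this observation, the usual embedding of Cantor space into the line, and digital search trees [3]. The idea of letting a late string encode a language and override an earlier case is from [6].

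## 2 Preliminaries

We identify the non-empty strings over a finite alphabet $A$ with $\mathbb N=\{1,2,\dots\}$ in length-lexicographic order. The *label* $L(v)$ is $1$ if $v\in L$ and $0$ otherwise. An *indexed family* is a sequence $\mathcal L=L_1,L_2,\dots$ of non-empty languages for which $L_j(v)$ is computable from $j$ and $v$. The class of these families is **IF**. We call $\mathcal L$ *rich* if it contains all non-empty finite and all co-finite languages. "Almost all" means all but finitely many.

A *measure* is a total computable function $\sigma:\mathbb N^2\to\mathbb Q\cap[0,1]$. It is *metric* if $1-\sigma$ is a metric. For finite $D$ let $\sigma(D,v)=\max_{c\in D}\sigma(c,v)$, with $\sigma(\emptyset,v)=0$. In the standard semantics of [6, 11], a case base with positive cases $P$ and negative cases $N$ accepts $v$ iff
$$\sigma(P,v)>\sigma(N,v).$$

**Definition 1.** A finite set $D$ *represents* $L$ if the case base $(D\cap L,\,D\setminus L)$ accepts exactly $L$. It is *stable for* $L$ if every finite $D'\supseteq D$ represents $L$. A measure is *stable for* $\mathcal L$ if every language of $\mathcal L$ has a stable set.

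The *type* of $v$ is the sequence $t(v)=L_1(v)L_2(v)\cdots$. For a binary word $\beta$, the *cell* $C_\beta$ is the set of strings whose type begins with $\beta$.

**Definition 2.** $\mathcal L$ has *limit-decidable cells* if there is a computable $0$-$1$-valued function $g$ such that $\lim_s g(\beta,s)$ always exists and equals $1$ iff $C_\beta$ is infinite. An infinite set $R$ is *cohesive for* $\mathcal L$ if, for each $j$, one of $R\cap L_j$ and $R\setminus L_j$ is finite.

We shall specify some measures by a *score*, that is, a symmetric computable rational-valued function $\delta$ on pairs of distinct strings. A score defines the measure
$$\sigma(v,v)=1,\qquad \sigma(u,v)=\frac14\Bigl(1-\frac{\delta(u,v)}{1+|\delta(u,v)|}\Bigr)\quad(u\ne v).$$
This measure is metric, since all non-zero distances lie in $(1/2,1)$. A stored string receives its own label. Any other string receives the label of its nearest cases, those of least score, provided their labels agree.

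## 3 Case-Based Representability

Our constructions start from a digital search tree. Let $M$ be an infinite recursive set. Going through $M$ in increasing order, give $v$ the *address* $\alpha(v)$, defined as the shortest prefix of $t(v)$ that is not yet an address. The *$j$-blocks* of $M$ are

- the singletons $\{v\}$ with $|\alpha(v)|<j$, and
- the non-empty sets $\{v\in M\mid\alpha(v)\text{ begins with }\beta\}$ with $|\beta|=j$.

**Lemma 3.** *The map $\alpha$ is computable and injective. Every proper prefix of $\alpha(v)$ is the address of a smaller string, so $|\alpha(v)|<v$. There are fewer than $2^{j+1}$ $j$-blocks, they partition $M$, and $L_j$ is constant on each.*

*Proof.* The first two assertions follow from the construction. There are at most $2^j-1$ blocks of the first kind and $2^j$ of the second. A block of the second kind is contained in $C_\beta$. □

### 3.1 Representation on the Line

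**Theorem 4.** *For every $\mathcal L\in\mathbf{IF}$ there is a computable injection $x:\mathbb N\to\mathbb Q\cap(0,1)$ such that $\sigma(u,v)=1-|x(u)-x(v)|$ is stable for $\mathcal L$. More precisely, a case base labeled by $L_j$ is correct on every $j$-block of $\mathbb N$ that it meets.*

*Proof.* Assign the interval $[0,1]$ to the empty word, and let $I_{\beta0}$ and $I_{\beta1}$ be the first and the last quarter of $I_\beta$. With $M=\mathbb N$, let $x(v)$ be the midpoint of $I_{\alpha(v)}$.

Let $u\ne v$, and let $\gamma$ be the longest common prefix of their addresses. Then $|x(u)-x(v)|\ge4^{-|\gamma|-1}$, so $x$ is injective. If $u$ and $v$ lie in different $j$-blocks, then $|\gamma|<j$ and their distance is at least $4^{-j}$. If they lie in the same $j$-block, their images are interior points of one interval of length $4^{-j}$.

Hence, once the block of $v$ contains a stored case, all cases nearest to $v$ lie in that block. They have the label of $v$, and $\sigma$ is positive everywhere. □

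### 3.2 Three Cases

With a more general metric, a mild hypothesis gives a constant bound on the size of case bases.

**Theorem 5.** *If some recursive set is cohesive for $\mathcal L\in\mathbf{IF}$, then $\mathcal L$ has a stable metric measure under which every $L_j$ is represented by at most three cases.*

*Proof.* Let $R$ be such a set. After thinning it out, we may assume that $M=\mathbb N\setminus R$ is infinite and contains $1$. Assign addresses to $M$. Write $u\prec v$ if $\alpha(u)$ lexicographically precedes $\alpha(v)$, where a word precedes its proper extensions. Every $j$-block is a $\prec$-interval with a least element.

For $\alpha(v)=b_1\cdots b_n$ put
$$q(v)=\sum_{i\le n}(b_i+1)3^{-i},\qquad h(v)=3^{-n-1}.$$
Then $q(v)+h(v)<1$ and $h(v)\ge3^{-v}$. Moreover, $u\prec v$ implies $q(u)+h(u)\le q(v)$.

Computably give each $z\in R$ a *tag* $(a(z),j(z))\in\mathbb N^2$ with $a(z)<z$, so that every pair is used infinitely often. Let $s_z(v)=-1$ if $L_{j(z)}(v)=L_{j(z)}(z)$, and $s_z(v)=1$ otherwise. We define a score as follows.

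- For $u\prec v$ in $M$, let $\delta(u,v)=q(v)+h(v)\,(2-q(u))/3$.
- For $v<z$ in $R$, let $\delta(v,z)=-v+s_z(v)\,z/(2z+2)$.
- For $z\in R$ and $v\in M$, let $\delta(z,v)=2$ if $a(z)\in M$ and $a(z)\preceq v$. Otherwise let $\delta(z,v)=\delta(a(z),v)+3^{-z-1}s_z(v)$.

*Claim 1.* Suppose that $v\in M$ is not stored and some stored element of $M$ precedes it. Then the $\prec$-last such element is the unique case nearest to $v$.

For $u\prec v$ the score $\delta(u,v)$ is below $q(v)+h(v)$ and decreases as $q(u)$ grows. For $u\succ v$ it exceeds $q(u)\ge q(v)+h(v)$.

It remains to show $\delta(z,v)>q(v)+h(v)$ for $z\in R$. Let $r$ be the first element of $M$ in the sequence $z>a(z)>a(a(z))>\cdots$. The perturbations along this sequence have total absolute value at most $\sum_{i>r}3^{-i-1}<h(r)/3$. If $v\prec r$, then $\delta(v,r)>q(r)+h(r)/3$, and so $\delta(z,v)>q(r)\ge q(v)+h(v)$. Otherwise $\delta(z,v)>1$.

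*Claim 2.* Suppose that $v\in R$ is not stored, $z\in R$ is stored, and $z<v$. Then every case nearest to $v$ lies in $R$ and is at least $z$.

Indeed, $\delta(z,v)<-z+1/2$. Elements of $R$ below $z$ have score above $-z+1/2$, and elements of $M$ have positive score.

Now fix $j$, and let $b$ be the label of almost all elements of $R$. Choose $z_0\in R$ such that all elements of $R$ from $z_0$ on have label $b$. By the two claims, the least elements of the $j$-blocks together with $R\cap\{1,\dots,z_0\}$ form a stable set for $L_j$.

If $L_j=\mathbb N$, any single case represents it. Otherwise we distinguish two cases.

*Case 1: Some element of $R$ has label $1-b$.* Let $r$ be the largest such element, and let $z\in R$ have the tag $(r,j)$. Then $z$ has label $b$. We show that $\{r,z\}$ represents $L_j$.

For $v\in M$, and also for $v\in R$ with $v<r$, the difference $\delta(z,v)-\delta(r,v)$ has the sign of $s_z(v)$. So the nearer case has the label of $v$. Every other unstored $v$ lies in $R$ above $r$. It has label $b$, and $\delta(z,v)<-r-1/2<\delta(r,v)$.

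*Case 2: All elements of $R$ have label $b$.* Let $r$ be the least element of the $\prec$-last $j$-block with label $1-b$. Let $n$ be the least element of the next block, and omit $n$ if there is no next block. Let $z\in R$ have the tag $(r,j)$. Both $n$ and $z$ have label $b$. We check $\{r,n,z\}$ on an unstored $v$.

- If $v\in R$, then $z$ is nearest, since only its score is negative.
- If $v\succ r$, then Claim 1 gives the correct label.
- If $v\prec r$ has label $b$, then $z$ is nearer than $r$.
- If $v\prec r$ has label $1-b$, then $r$ is nearer than $z$. It is also nearer than $n$, because $\delta(v,r)<q(r)+h(r)\le q(n)<\delta(v,n)$. □

**Corollary 6.** *The conclusion of Theorem 5 holds for the context-free languages and for the pattern languages. It holds for every indexed family once one unused letter is added to the alphabet.*

*Proof.* In each case there is a letter $a$ such that all the sets $\{n\mid a^n\in L_j\}$ are ultimately periodic. Hence $\{a^{n!}\mid n\in\mathbb N\}$ is cohesive for the family. □

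### 3.3 Two Cases

We next determine when stability is compatible with the bound of two cases from [6]. A finite set $D$ is a *guard* of $C$ if $\sigma(c,v)\le\sigma(D,v)$ for all $v\in C$ and $c\notin C$.

**Lemma 7.** *Let $\sigma$ be stable for a rich family.*

(1) *Every cell has a guard.*

(2) *For every finite $F$ there is a finite $E\supseteq F$ such that each $v\notin E$ has some $c\in E\setminus F$ with $\sigma(c,v)>\sigma(F,v)$.*

(3) *Let $D$ be a guard of an infinite set $C$, and let $n\in\mathbb N$. There are distinct $u_n,v_n\in C$, both above $n$, with $\sigma(u_n,v_n)>\sigma(D\cup\{1,\dots,n\},v_n)$.*

*Proof.* Let $D$ be stable for $L$, and let $L(c)\ne L(v)$. Since $D\cup\{c\}$ classifies $v$ correctly, $\sigma(c,v)\le\sigma(D,v)$. So a union of stable sets for $L_1,\dots,L_{|\beta|}$ is a guard of $C_\beta$.

For (2), let $E$ be the union of $F$ and a stable set for $\mathbb N\setminus F$.

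For (3), apply (2) to $F=D\cup\{1,\dots,n\}$ and any $v_n\in C\setminus E$. The resulting case $u_n$ lies in $C$, because $D$ is a guard. □

**Theorem 8.** *For a rich $\mathcal L\in\mathbf{IF}$ the following are equivalent.*

(1) *$\mathcal L$ has limit-decidable cells.*

(2) *Some stable metric measure represents every $L_j$ by at most two cases.*

(3) *Some stable measure represents every $L_j$ by at most two cases.*

*The implication from* (1) *to* (2) *holds without richness.*

*Proof.* Clearly (2) implies (3).

**(3) implies (1).** Let $D$ be a guard of a cell $C$. Call $u$ *strong* if there is a string $f(u)\in C\setminus\{u\}$ with $\sigma(u,f(u))>\sigma(D,f(u))$. All strong strings lie in $C$. If $C$ is infinite, there are infinitely many of them by Lemma 7(3).

*Claim 1.* If the number $N$ of strong strings is finite, then $N<30$.

Consider the graph on the strong strings that joins $u$ to $f(u)$ whenever $f(u)$ is strong. No subgraph has more edges than vertices, so the graph is 3-colorable. Hence there is a set $I$ of at least $N/3$ strong strings with $f(I)\cap I=\emptyset$.

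Let $\emptyset\ne F\subseteq I$. A representation of $F$ by at most two cases contains a positive case $u\in F$. Since $f(u)$ is rejected, it also contains a negative case $c$ with
$$\sigma(c,f(u))\ge\sigma(u,f(u))>\sigma(D,f(u)).$$
So $c$ is strong or equals $f(u)$. There are at most $N^2$ such pairs $(u,c)$. Thus $2^{N/3}-1\le N^2$, which forces $N<30$.

Consequently, a cell is infinite iff it has a guard with at least 30 strong strings. Being a guard is a $\Pi_1$ condition, so this is a $\Sigma_2$ condition. Finiteness of a cell is $\Sigma_2$ as well. By the Limit Lemma, every $\Delta_2$ set is decidable in the limit [14], and (1) follows.

**(1) implies (2).** We first arrange the strings in an infinitely branching tree.

*Claim 2.* There is a computable $\pi$, with $\pi(v)<v$ for $v\ge2$, such that every $u$ has infinitely many *children* $v\in\pi^{-1}(u)$ and the following holds. For each $j$ there is a map $\lambda:\mathbb N\to\{0,1\}$ with $L_j(v)=\lambda(v)=\lambda(\pi(v))$ for almost all $v$.

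Let $g$ be as in Definition 2. Define a binary sequence $\xi_{u,s}$ bit by bit. Given its prefix $\beta$, put $b=L_{|\beta|+1}(u)$. Append $b$ if $g(\beta b,s)=1$, and append $1-b$ otherwise.

As $s$ grows, $\xi_{u,s}$ converges bitwise to a sequence $\xi_u$. For fixed $j$, the first $j$ bits settle at a stage independent of $u$, since they depend on $g$ at finitely many words only. By induction, every prefix of $\xi_u$ has an infinite cell. If the first $j$ bits of $t(u)$ have an infinite cell, they are also the first $j$ bits of $\xi_u$. For fixed $j$, this applies to almost all $u$.

Let $o_1,o_2,\dots$ be a computable list containing every string infinitely often. Say that $v$ *can serve* the request $r\in\mathbb N$ if $r\le v$, $o_r<v$, and $t(v)$ agrees with $\xi_{o_r,v}$ on the first $r$ bits. For $v=2,3,\dots$, let $v$ serve the least unserved request $r$ that it can serve, and put $\pi(v)=o_r$. If there is none, let $\pi(v)=p(v)$. Here $p(v)$ is the string whose address, for $M=\mathbb N$, is $\alpha(v)$ without its last bit.

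Infinitely many strings can serve a given request, and only finitely many requests precede it. So every request is served, and every string has infinitely many children.

Let $\lambda(u)$ be the $j$-th bit of $\xi_u$. We have seen that $\lambda(u)=L_j(u)$ for almost all $u$. Almost every $v$ that serves a request serves one with $r\ge j$, after the first $j$ bits have settled. For these $v$ we have $L_j(v)=\lambda(\pi(v))$. Finally, $L_j(v)=L_j(p(v))$ whenever $|\alpha(v)|>j$, and $p$ is at most two-to-one. Hence $L_j(v)=\lambda(p(v))$ for almost all $v$. This proves Claim 2.

Form a tree $\Gamma$ with an inner node $\hat v$ and a leaf $v$ for each string. Its edges are
$$e_{2v-1}=\{\hat v,v\}\quad(v\ge1),\qquad e_{2v-2}=\{\widehat{\pi(v)},\hat v\}\quad(v\ge2).$$
For $i\ge1$ let $k_i$ be the number of binary digits of $i$. Let $s_i$ be a coloring of the nodes of $\Gamma$ by $\pm1$ in which $e_k$ has differently colored ends iff the $k$-th lowest binary digit of $i$ is $1$. This determines $s_i$ up to sign. By Claim 2, every $L_j\ne\mathbb N$ is a color class of some $s_i$ on the leaves.

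For $i=1,2,\dots$ we choose strings $y_i,z_i$. A *fresh* child is the least child that exceeds $k_i+1$ and all fresh children chosen before.

- If $e_{k_i}=\{\hat v,v\}$, let $y_i=v$ and let $z_i$ be a fresh child of $v$.
- If $e_{k_i}=\{\hat u,\hat v\}$, let $y_i$ be a fresh child of $u$ and $z_i$ a fresh child of $v$.

After deleting $e_1,\dots,e_{k_i}$, the leaves $y_i$ and $z_i$ lie in the two components that $e_{k_i}$ joined. Fix the sign of $s_i$ by $s_i(z_i)=1$, so that $s_i(y_i)=-1$.

Let $Z_i$ be the least set that contains $z_i$ and contains $z_l$ whenever it contains $y_l$. Let $f_i$ be its characteristic function. A string $y_l$ chosen by the second rule differs from all the strings $z_1,z_2,\dots$. Hence $Z_i$ consists of $z_i$ and some of its $\pi$-descendants. It follows that $f_i(v)$ is computable and vanishes for $i>v$, and that
$$f_i(z_i)-f_i(y_i)=1,\qquad f_l(z_i)=f_l(y_i)\quad(l\ne i).\tag{$*$}$$

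For $u\ne v$ let $m(u,v)$ be the least index of an edge on the path between the leaves $u$ and $v$. We use the score $\delta=-2m-\varepsilon$, where $\varepsilon$ is the finite sum
$$\varepsilon(u,v)=\sum_l4^{-l}\bigl(f_l(u)s_l(v)+f_l(v)s_l(u)\bigr).$$
Since $|\varepsilon|\le2/3$, a larger value of $m$ always means a smaller score.

Any single case is stable for $\mathbb N$. Let $L_j$ be a color class of $s_i$, and put $k=k_i$. Deleting $e_1,\dots,e_k$ leaves finitely many components, each of one color. Two distinct leaves share a component iff $m>k$. So one leaf from each component gives a stable set.

*Claim 3.* The set $\{y_i,z_i\}$ represents $L_j$.

Let $W$ be the union of the two components containing $y_i$ and $z_i$. An unstored $v\in W$ is nearer to the case in its own component, which has its color.

Let $v\notin W$. The paths from $v$ to $y_i$ and to $z_i$ contain the same edges of index below $k$, and at least one such edge. Thus $m(v,y_i)=m(v,z_i)$. By $(*)$,
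$$\delta(y_i,v)-\delta(z_i,v)=4^{-i}s_i(v)+\sum_l4^{-l}f_l(v)\bigl(s_l(z_i)-s_l(y_i)\bigr).$$
If $k_l<k$, then $s_l(z_i)=s_l(y_i)$. If $k_l=k$, then $Z_l\subseteq W$ and $f_l(v)=0$. All remaining terms have $l>i$, so their sum has absolute value at most $\frac23\,4^{-i}$. The difference therefore has the sign of $s_i(v)$, and the nearer case has the color of $v$. □

**Corollary 9.** *The least worst-case number of cases attainable with a stable measure is two for the regular languages. It is three for the context-free languages over at least two letters. Both values are attained by metric measures.*

*Proof.* Both families are rich. One case never suffices, because $\{1,\dots,n\}$ has more than $n$ non-empty subsets for $n\ge2$. For regular languages enumerated by automata, finiteness of cells is decidable, and Theorem 8 applies.

For context-free languages the upper bound is Corollary 6. From a deterministic Turing machine one can compute a context-free grammar, over two letters, for the complement of the set of its coded accepting computations [9]. If the alphabet is larger, add all strings containing a further letter. The resulting language is co-finite iff the machine accepts finitely many inputs, which is a $\Sigma_2$-complete property [14]. Limit-decidable cells would make co-finiteness $\Delta_2$. So Theorem 8 excludes two cases. □

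Symmetry alone, without stability, can also exclude two cases. The asymmetry in Theorem 8 of [6] is therefore necessary.

**Theorem 10.** *There is an $\mathcal L\in\mathbf{IF}$ for which no symmetric measure represents every language by at most two cases.*

*Proof.* Let $(\varphi_e)$ enumerate the partial computable functions from $\mathbb N^2$ to $\mathbb Q\cap[0,1]$. Uniformly in $e$, we construct a coloring of $\mathbb N$ with ten colors. Let $L_{ab}$ be the union of the two color classes $a\ne b$. The family consists of the non-empty finite languages and the languages $L_{ab}$ for all $e$.

A *guess* consists of eight colors and a pair $(x_{ab},y_{ab})$ for each of their 28 two-element subsets. It is *correct* if, in each pair, $x_{ab}\in L_{ab}$, $y_{ab}\notin L_{ab}$, and these two cases represent $L_{ab}$ under $\varphi_e$. We treat all guesses in turn, one per round.

A round begins by properly extending the colored initial segment. Afterwards all strings of the guess are colored, and every color has been used the same number $n\ge10$ of times. If some $x_{ab}\notin L_{ab}$ or some $y_{ab}\in L_{ab}$, the round ends.

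Otherwise, since $28>8\cdot3$, there is a color $b$ with four colors $a$ such that $x_{ab}$ has color $a$. Each of the four strings $y_{ab}$ equals at most one of the four strings $x_{ab}$. So among the six pairs of these colors there is a pair $a,a'$ with $y_{ab}\ne x_{a'b}$ and $y_{a'b}\ne x_{ab}$. We now run a dovetailed search for a colored string that some pair of the guess misclassifies under $\varphi_e$. For each step of the search we give the next string the color $b$. The round ends if the search succeeds.

Suppose that $\sigma=\varphi_e$ is a symmetric measure representing every language by at most two cases.

*Claim.* Some guess is correct.

Suppose that two disjoint languages are represented by positive cases only, and take a case $x$ of the first and a case $x'$ of the second. By symmetry, no string has positive similarity to both. Every finite language containing $x$ and $x'$ must then be represented by two of its own elements. For large $N$ this is impossible for all $2^{N-2}$ such subsets of $\{1,\dots,N\}$. Hence, after discarding two suitable colors, every remaining $L_{ab}$ is represented by one positive and one negative case.

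By the claim some round never ends, and the guess of that round is correct. Each color other than $b$ is used exactly $n$ times. At least $2^{2n-4}$ sets $F\subseteq L_{aa'}$ contain $x_{ab},x_{a'b}$ and avoid $y_{ab},y_{a'b}$. At most $2(9n)^2$ of them are represented by two or fewer cases without the color $b$. Since $2^{2n-4}>2(9n)^2$, some such $F$ is represented by a positive case $u\in F$ and a negative case $z$ of color $b$.

Exchanging $a$ and $a'$ if necessary, let $u$ have color $a'$. Write $x=x_{ab}$ and $y=y_{ab}$. The facts $z\in L_{ab}$, $y\notin F$, $u\notin L_{ab}$ and $x\in F$ give, in this order,
$$\sigma(x,z)>\sigma(y,z)\ge\sigma(y,u)\ge\sigma(x,u)>\sigma(x,z).$$
This is a contradiction. □

## 4 Case-Based Learnability

We recall the learning types of [6]. An *informant* for $L$ is an infinite sequence of correctly labeled strings in which every string occurs. A *selection strategy* computes from the first $k$ cases a subset $CB_k$ of them, where $CB_0=\emptyset$. Its type is specified by two choices:

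- **MO** requires $CB_{k-1}\subseteq CB_k$, whereas **DE** permits deletions.
- **LC** permits only the current case to be added, whereas **RA** permits any case seen so far.

A strategy *learns* $L$ if, on every informant for $L$, its case bases converge to one that represents $L$. The strategy **CA** stores all cases. It learns $L$ if, on every informant, almost all of its case bases represent $L$. The class **CA-CBL.INF** consists of the indexed families that **CA** learns with some fixed measure.

### 4.1 Collecting Cases

The following lemma is an instance of the locking sequence argument of [2].

**Lemma 11.** **CA** *learns $L$ iff $L$ has a stable set.*

*Proof.* Every informant eventually presents all elements of a stable set. If there is no stable set, every finite set has a finite superset that does not represent $L$. Alternately present the least unseen string and complete the data to such a superset. This yields an informant on which **CA** is wrong infinitely often. □

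**Theorem 12.** **CA-CBL.INF = IF.** *More precisely, let $\mathcal L\in\mathbf{IF}$ and use the measure of Theorem 4. The following hold for every $j$.*

(1) **CA** *learns $L_j$.*

(2) *The* **MO-RA** *strategy that in each step adds the earliest presented case it misclassifies, if there is one, learns $L_j$. It stores fewer than $2^{j+1}$ cases.*

(3) *The* **MO-LC** *strategy that adds the current case iff it misclassifies it also stores fewer than $2^{j+1}$ cases. Its final hypothesis is a finite variant of $L_j$. It equals $L_j$ if every string is presented infinitely often.*

*Proof.* Assertion (1) follows from Theorem 4 and Lemma 11.

A misclassified string lies in a $j$-block without a stored case. So the strategies in (2) and (3) store at most one case per block, and they converge. In (2), an error of the final case base would eventually be presented and cause another addition. In (3), the final case base is correct on every string presented after the last addition. □

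The rule in (3) is the one-pass form of Hart's condensing rule [8], known as IB2 [1]. It remembers nothing but its case base. By Theorem 21 of [6], the finitely many errors in (3) cannot in general be avoided by any **MO-LC** strategy with any measure.

### 4.2 Selecting Cases under a Stable Measure

**Corollary 13.** *Under the hypothesis of Theorem 5, one metric measure allows $\mathcal L$ to be learned both by* **CA** *and by a* **DE-RA** *strategy that never stores more than three cases. If $\mathcal L$ has limit-decidable cells, the same holds with two cases.*

*Proof.* Use the measure of Theorem 5 or Theorem 8, respectively. Lemma 11 handles **CA**.

For the second strategy, enumerate all sets within the size bound. Output the first set that consists of presented strings and classifies all presented strings correctly, or the empty set if there is none. The finitely many sets preceding the first representation of the target are eventually refuted, so the strategy converges to that representation. □

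The two-case measure of [6] also admits a **DE-LC** learner. In general this property, too, cannot be combined with stability.

**Theorem 14.** *If a rich family is learned with the same measure by* **CA** *and by a* **DE-LC** *strategy, then it has limit-decidable cells. In particular, no such measure exists for the context-free languages over at least two letters.*

*Proof.* Let $S$ be the strategy and $\sigma$ the measure, which is stable by Lemma 11. A *certificate* for a cell $C$ consists of a guard $D$ of $C$, a string $c$, a finite sequence $\tau$ labeled by $\{c\}$ and containing $c$, and strings $u,v,w\in C$ that do not occur in $\tau$. With $K$ the set of strings in $S(\tau)$, we require:

- (a) $S(\tau\rho)=S(\tau)$ for every finite sequence $\rho$ labeled by $\{c\}$;
- (b) $v\ne u$ and $\sigma(u,v)>\sigma(D\cup K,v)$;
- (c) $w\ne u$ and $\sigma(c,w)>\sigma(D,w)$;
- (d) for all $k\in K$, $\sigma(c,u)>\sigma(k,u)$ iff $\sigma(c,w)>\sigma(k,w)$.

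The strategy is defined on all sequences labeled by $\{c\}$, so having a certificate is a $\Sigma_2$ condition. As in Theorem 8, it suffices to prove the following two claims.

*Claim 1.* Every infinite cell has a certificate.

Take a guard $D$ and the strings $u_n,v_n$ of Lemma 7(3). By Lemma 7(2) with $F=D$, a single string $c$ satisfies $\sigma(c,u_n)>\sigma(D,u_n)$ for infinitely many $n$.

Some $\tau$ containing $c$ satisfies (a), since otherwise we could force infinitely many changes on an informant for $\{c\}$. Among the infinitely many $n$ just found, choose $n$ and $n'$ above all strings of $\tau$ so that $u_n\ne u_{n'}$ and these two strings agree on the finitely many comparisons in (d). Put $u=u_n$, $v=v_n$ and $w=u_{n'}$.

*Claim 2.* No finite cell has a certificate.

Suppose otherwise, and consider the following informant for $\{c,u\}$. Present $\tau$, then all of $C\setminus\{u\}$, then $u$, and from then on only the strings outside $C$. By (a), the case base just before $u$ arrives is $K$. Since $S$ is of type **DE-LC**, its final case base lies in $K\cup\{u\}\cup(\mathbb N\setminus C)$.

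If it contains $u$, then it accepts $v$, by (b) and the guard property. If it does not, then $c$ is its only positive case. As $u$ is accepted, $c$ is more similar to $u$ than every stored negative case is. By (c), (d) and the guard property, $w$ is then accepted as well. Neither $v$ nor $w$ belongs to $\{c,u\}$, a contradiction. □

## 5 Conclusion

Every indexed family is case-based learnable from informant with distance on the line as the measure and without any case selection. For the context-free languages, a stable metric costs exactly one case more than the unrestricted measure of [6]. For rich families, two cases remain sufficient precisely when finiteness of cells is decidable in the limit.

Two questions are not settled here. First, we do not know whether a constant number of cases suffices, with a stable or a metric measure, for every indexed family over its given alphabet. Corollary 9 and Theorem 10 show that such a constant would be at least three, while our general upper bound for $L_j$ is $2^{j+1}-1$. Second, we do not know whether **DE-LC** strategies can learn every indexed family with a metric measure. By Theorem 14, such a measure could not always be stable.
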